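# On the well-posedness of higher-order Laplacian learning and the interpolation of noisy labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semi-supervised method that interpolates labels with least energy for the $s$-th power of a graph Laplacian. For finitely many labels on an $\varepsilon$-graph with $n$ vertices, we prove the conjecture that the large data limit is well posed exactly when $n\varepsilon^{2s}\to0$, and we identify the limit in the remaining regimes. The proof shows that the upper part of the graph spectrum acts as a ridge penalty of size $n\varepsilon^{2s}$. This has statistical consequences: with $p$ noisy labels in dimension $m$, exact interpolation is consistent if and only if $h=\varepsilon(n/p)^{1/(2s)}$ satisfies $h\to0$ and $ph^m\to\infty$. For $s>m/2$, a suitable $\varepsilon$ attains the minimax rate for Lipschitz functions.

## 1. Introduction

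This paper determines when interpolation on a geometric graph is a sound way to learn from labeled and unlabeled data. The methods in question join nearby inputs by edges and select the smoothest function on the graph that agrees with the labels. Smoothness is measured by a power of the graph Laplacian. Such a method can fail in two ways:

i) It can *forget* the labels, by meeting each constraint with a narrow spike and staying almost constant elsewhere.

ii) It can *overfit* the labels, by passing their noise on to the unlabeled inputs.

Higher powers of the Laplacian were proposed as a remedy for the first failure, because functions in high-order Sobolev spaces are continuous. On a graph, however, the outcome also depends on the length of the edges. The threshold between keeping and forgetting the labels has been conjectured, but only one side of it has been proved. We prove the other side, and we also find the exact threshold for the second failure.

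### 1.1 Problem Description

Consider $n$ inputs sampled from an $m$-dimensional domain or manifold. Join inputs within distance $\varepsilon$, and let $L_n$ be the suitably scaled graph Laplacian. Given labels $y_j$ on a set $S$ of $p$ vertices, and parameters $s>0$ and $\tau\ge0$, *higher-order Laplacian learning* returns the solution of
$$\min_u\ \langle u,(\tau+L_n)^su\rangle_n\qquad\text{subject to } u(j)=y_j,\quad j\in S. \tag{1}$$
The choice $s=1$, $\tau=0$ is harmonic interpolation. Precise definitions appear in Section 2.

Two quantities govern (1):
$$\kappa=n\varepsilon^{2s},\qquad h=(\kappa/p)^{1/(2s)}=\varepsilon\,(n/p)^{1/(2s)}. \tag{2}$$
A unit spike at one vertex has energy of order $1/\kappa$, so spikes become free when $\kappa\to\infty$. Our first question is whether, for fixed $p$, the condition $\kappa\to0$ is enough for convergence to the continuum interpolant. Our second question is for which $n$, $p$ and $\varepsilon$ the solution recovers a regression function from noisy labels.

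### 1.2 Literature

#### 1.2.1 Laplacian Learning with Few Labels

Harmonic interpolation is due to Zhu et al. (2003). Nadler et al. (2009) observed that it degenerates as unlabeled data accumulate, and Zhou and Belkin (2011) proposed powers $s>m/2$ in response. For the nonlinear $q$-Laplacian, Slepčev and Thorpe (2019) located the transition at $n\varepsilon^q\asymp1$. Their argument uses a local oscillation estimate that is not available for spectral powers.

For such powers, Dunlop et al. (2020) showed that labels are lost when $n\varepsilon^{2s}\to\infty$. They left the converse open and supported it numerically. The best positive result that we know of is due to Weihs and Thorpe (2024), who prove well-posedness on the torus, for a smooth density, when
$$s>2m+9,\qquad \varepsilon\gg(\log n/n)^{1/(m+4)},\qquad n\varepsilon^{(s-1)/2}=O(1). \tag{3}$$
The conjecture arising from these two papers is that, above the connectivity scale, $s>m/2$ and $n\varepsilon^{2s}\to0$ suffice.

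For $s=1$ and noiseless labels, Calder et al. (2023) found a transition at the label rate $p/n\asymp\varepsilon^2$, up to logarithms. Calder et al. (2020) related the degenerate regime to a degree-weighted average of the labels and to a Poisson equation.

#### 1.2.2 Interpolation vs. Regularization

In fixed dimension, minimum norm interpolation with a Sobolev kernel is inconsistent (Rakhlin and Zhai, 2019; Buchholz, 2022). Consistent interpolation rules can be built from singular weights (Belkin et al., 2019), or by adding a narrow spike to a kernel (Haas et al., 2023). In linear regression, a flat tail of the covariance spectrum acts as a ridge penalty (Bartlett et al., 2020). We show that (1) produces such a spike by itself. Minimax rates for graph methods that do not interpolate, with every vertex labeled, were obtained by Green et al. (2021, 2023).

Our bias estimate uses a leave-one-out argument of the kind in Mourtada and Rosasco (2022). Our variance estimate adapts the multilevel Monte Carlo approximation of Wasilkowski and Woźniakowski (2007) and Krieg (2019).

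#### 1.2.3 Spectra and Heat Kernels of Graph Laplacians

We rely on the $L^2$ spectral convergence theorems of García Trillos and Slepčev (2018) and García Trillos et al. (2020a). Uniform eigenvector estimates are known for larger $\varepsilon$ (Calder et al., 2022) and for homogeneous Poisson clouds (Armstrong and Venkatraman, 2023). We prove the qualitative version that we need.

We split the spectrum at the level $\varepsilon^{-2}$, where the graph eigenvalues flatten, as in García Trillos et al. (2020b). That paper removes the upper part when constructing a prior. In (1) the upper part is present, and we compute its effect. To do so we use the methods of Nash (1958) and Davies (1987), together with the decomposition of a nonlocal heat kernel into an atom and a regular part (Chasseigne et al., 2006).

### 1.3 Paper Organization and Main Contributions

Section 2 describes the setting, and Section 3 gives two representations of the solution of (1). The results are stated in Section 4 and proved in the appendices.

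There are two main contributions. Theorem 3 settles the conjecture on finitely many labels, for all real $s>0$, on closed manifolds and Lipschitz domains, and it includes the critical case. Theorem 5 gives necessary and sufficient conditions for consistency with noisy labels, and Theorem 6 supplies rates.

## 2. Setting

Let $m\ge2$. The set $\mathcal M\subset\mathbb R^d$ is either a compact connected smooth $m$-dimensional submanifold without boundary, or the closure of a bounded connected Lipschitz domain in $\mathbb R^m$. The inputs $x_1,x_2,\dots$ are independent with law $\mu$, whose density $\rho$ on $\mathcal M$ is Lipschitz and strictly positive.

Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\mathcal M,\rho,s,\tau$ and the profile $\eta$ below, unless stated otherwise.

### 2.1 Continuum Learning Setting

Let $Lu=-\rho^{-1}\operatorname{div}(\rho^2\nabla u)$ on $L^2(\mu)$, with Neumann conditions if there is a boundary. Its eigenvalues are $0=\lambda_1<\lambda_2\le\cdots$. Its orthonormal eigenfunctions $\psi_k$ are continuous on $\mathcal M$; for Lipschitz domains see Nittka (2011). For $s>m/2$ put
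$$G(x,x')=\sum_{k\ge2}(\tau+\lambda_k)^{-s}\psi_k(x)\psi_k(x').$$
This kernel is continuous (see Appendix B), so the domain of $L^{s/2}$ consists of continuous functions.

Fix a non-increasing profile $\eta:[0,\infty)\to[0,\infty)$ that is Lipschitz on $[0,1]$, vanishes on $(1,\infty)$, and has $\eta(1/2)>0$. Set
$$\alpha_0=\int_{\mathbb R^m}\eta(|z|)\,dz,\qquad \alpha_2=\int_{\mathbb R^m}\eta(|z|)z_1^2\,dz,\qquad \omega_j=\Big(\frac{2\alpha_0\,\rho(x_j)}{\alpha_2}\Big)^s .$$
Given labels at $x_1,\dots,x_p$ and $\bar\kappa\in(0,\infty)$, let $u^{\bar\kappa}$ minimize
$$\|(\tau+L)^{s/2}u\|^2_{L^2(\mu)}+\frac1{\bar\kappa}\sum_{j=1}^p\omega_j\big(u(x_j)-y_j\big)^2. \tag{4}$$
The *continuum interpolant* $u^0$ minimizes the first term subject to $u(x_j)=y_j$ for $j\le p$.

### 2.2 Discrete Learning Setting

We identify the vertices with $[n]=\{1,\dots,n\}$. Write $\langle u,v\rangle_n=n^{-1}\sum_iu(i)v(i)$, with norm $\|\cdot\|_n$, and let $\|\cdot\|_{q,n}$ be the corresponding $L^q$ norm. The *kernel* of a matrix $A$ is $A(i,j)=nA_{ij}$, and $A_{SS}$ denotes $(A(i,j))_{i,j\in S}$.

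Define
$$W_{ij}=\frac{2\,\eta(|x_i-x_j|/\varepsilon)}{\alpha_2\,n\,\varepsilon^{m+2}}\mathbf 1_{i\ne j},\qquad D_i=\sum_jW_{ij},\qquad L_n=D-W,$$
where $D=\operatorname{diag}(D_i)$. Let $(\lambda_k^n,\psi_k^n)$ be the eigenpairs of $L_n$, in non-decreasing order and orthonormal for $\langle\cdot,\cdot\rangle_n$. Put
$$G_n(i,j)=\sum_{k\ge2}(\tau+\lambda^n_k)^{-s}\psi^n_k(i)\psi^n_k(j).$$

The following standard scaling is in force throughout.

**Assumption 1.** The deterministic sequence $\varepsilon=\varepsilon_n$ tends to zero. If $m\ge3$, then $n\varepsilon^m/\log n\to\infty$. If $m=2$, then $n\varepsilon^2/(\log n)^{3/2}\to\infty$.

In particular, $\kappa\to\infty$ whenever $s\le m/2$.

## 3. Interpolants: Kernel and Gaussian Representations

Almost surely the graph is connected for large $n$. For a nonempty $S\subsetneq[n]$, let $I_Sy$ denote the solution of (1). The Lagrange conditions give
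$$I_Sy=b+\sum_{j\in S}a_jG_n(\cdot,j),\qquad (G_n)_{SS}\,a+b\mathbf 1=y,\qquad \mathbf 1^{\top}a=\tau^sb. \tag{5}$$
The scalar $b$ is the mean of $I_Sy$. A system of this form is invertible whenever its leading block is positive definite, because the Schur complement is then negative.

For the second representation, let $U$ be a centered Gaussian vector with covariance $K(i,j)=G_n(i,j)+\gamma$. If $\tau>0$, take $\gamma=\tau^{-s}$, so that $K=(\tau+L_n)^{-s}$. Then
$$I_Sy(i)=w(i)\cdot y,\qquad w(i)=K_{SS}^{-1}K(S,i),$$
which is the conditional mean of $U(i)$ given $U_S=y$. With $\|u\|_K^2=\langle u,K^{-1}u\rangle_n$, we have $\|I_Sy\|_K^2=y^\top K_{SS}^{-1}y$. We write $\nu(i\mid S)$ for the conditional variance of $U(i)$ given $U_S$.

If $\tau=0$, take any $\gamma\ge1$. This replaces $\tau^s$ by $1/\gamma$ in (5), and the resulting interpolant tends to $I_Sy$ as $\gamma\to\infty$. All our estimates are uniform in $\gamma\ge1$, so they pass to this limit.

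By Lemma 10 below, $\|L_n\|\le2\max_iD_i\lesssim\varepsilon^{-2}$. Hence, with $\kappa_0=c\kappa$,
$$K':=K-\frac{\kappa_0}{n}I\succeq0,\qquad K_{SS}\succeq\kappa_0I,\qquad U=U'+\sqrt{\kappa_0}\,\zeta. \tag{6}$$
Here $U'$ has covariance $K'(i,j)$, and $\zeta$ is an independent standard Gaussian vector.

## 4. Main Results

### 4.1 Finitely Many Labels

We begin with the known result that we use.

**Proposition 1** (García Trillos and Slepčev, 2018; García Trillos et al., 2020a). *Almost surely, $\lambda^n_k\to\lambda_k$ for every $k$. Moreover, every subsequence has a further subsequence along which $\|\psi_k^n-\psi_k\|_n\to0$ for every $k$, for some orthonormal eigenbasis $(\psi_k)$ of $L$.*

Here continuum functions are restricted to the inputs. The cited papers compare eigenvectors through transport maps, which is equivalent because the $\psi_k$ are continuous.

Proposition 1 says nothing about individual vertices or about high modes. The next theorem accounts for both.

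**Theorem 2** (Green's function). *If $s>m/2$, then almost surely*
$$\max_{i,j\le n}\Big|G_n(i,j)-G(x_i,x_j)-\frac{n}{(\tau+D_i)^s}\mathbf 1_{i=j}\Big|\longrightarrow0 .$$

The diagonal correction has order $\kappa$. The error tends to zero even when $\kappa$ diverges.

Now fix $p$ and $y\in\mathbb R^p$, and let $u_n=I_{[p]}y$. We call (1) *well posed* if $\max_{i\le n}|u_n(i)-u(x_i)|\to0$ for some continuous function $u$ on $\mathcal M$.

**Theorem 3** (Sharp threshold). *Let $s>0$ and $\tau\ge0$. The following statements hold almost surely.*

1. *If $\kappa\to0$, then $\max_{i\le n}|u_n(i)-u^0(x_i)|\to0$.*
2. *If $\kappa\to\bar\kappa\in(0,\infty)$, then $\max_{p<i\le n}|u_n(i)-u^{\bar\kappa}(x_i)|\to0$.*
3. *If $\kappa\to\infty$, then $\max_{p<i\le n}|u_n(i)-\bar y|\to0$, where $\bar y=\sum_j\omega_jy_j/\sum_j\omega_j$ for $\tau=0$ and $\bar y=0$ for $\tau>0$. If also $s>m/2$, and $b_n$ is the mean of $u_n$, then*
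$$\max_{p<i\le n}\Big|\kappa\big(u_n(i)-b_n\big)-\sum_{j=1}^p\omega_j(y_j-\bar y)\,G(x_i,x_j)\Big|\to0 .$$

*In particular, if the labels are not all equal, (1) is well posed if and only if $n\varepsilon^{2s}\to0$.*

For example, when $m=2$, condition (3) requires $s>13$. Theorem 3 gives a nonempty well-posed range for every $s>1$. At the threshold, the hard constraints turn into the soft penalty in (4).

**Remark 4.** Let $\tau>0$, and replace the constraints by a convex loss $\Phi:\mathbb R^p\to[0,\infty)$, such as the probit loss in Dunlop et al. (2020). The minimizer is $I_{[p]}z_n$, where $z_n$ minimizes $z^\top K_{[p][p]}^{-1}z+\Phi(z)$. If $\kappa\to0$, Appendix B shows that $K_{[p][p]}$ converges to its positive definite continuum counterpart. Hence $z_n$ converges, and the minimizers converge uniformly to the continuum minimizer.

### 4.2 Many Noisy Labels

Let $p=p_n\to\infty$ with $p\le n/2$. Let $S$ be a uniformly random $p$-subset of $[n]$, independent of the inputs. The labels are $y_j=f(x_j)+\xi_j$. The noise variables are independent of each other and of everything else, with mean zero and variance $\sigma^2$. We measure the error at the unlabeled inputs:
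$$\mathcal R_n=\mathbb E\Big[\frac1{n-p}\sum_{i\notin S}\big(I_Sy(i)-f(x_i)\big)^2\ \Big|\ x_1,\dots,x_n\Big].$$

**Theorem 5** (Consistency). *Let $s>0$, $\tau\ge0$ and $\sigma>0$, and let $f$ be Lipschitz and non-constant. Almost surely,*
$$\mathcal R_n\to0\qquad\Longleftrightarrow\qquad h\to0\quad\text{and}\quad ph^m\to\infty .$$

These are the classical conditions for a local averaging estimator with bandwidth $h$, although $I_Sy$ fits every label exactly. The quantitative version is as follows.

**Theorem 6** (Risk bound). *Almost surely, the following holds for all large $n$. If $h\le1$ and $ph^m\ge C$, then for every bounded $f$ and every $0<\beta\le s$,*
$$\mathcal R_n\lesssim \Lambda^2h^{2\beta}\langle f,(1+L_n)^\beta f\rangle_n+\frac{\|f\|_\infty^2}{p}+\sigma^2\Big(\frac1{ph^m}+\chi\Big),$$
*where*
$$\Lambda=1+\Big(\frac{\log p}{ph^m}\Big)^{2s/m},\qquad \chi=\frac{p\log(n/p)}{n^2\varepsilon^m}\,\mathbf 1_{s\le m/4}.$$

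**Corollary 7.** *Let $s>m/2$, let $f$ be Lipschitz, and take $\varepsilon=p^{-1/(m+2)}(p/n)^{1/(2s)}$. Then Assumption 1 holds, and almost surely, for large $n$,*
$$\mathcal R_n\lesssim\big(\|f\|_\infty^2+\operatorname{Lip}(f)^2+\sigma^2\big)\,p^{-2/(m+2)}.$$

This is the minimax rate for Lipschitz regression from $p$ labels (Stone, 1982). It holds with no logarithmic loss and for any $n\ge2p$.

**Remark 8.** If $s\le m/2$, then $ph^m\ge n\varepsilon^m\to\infty$, so the second condition in Theorem 5 is automatic. In particular, harmonic interpolation of noisy labels is consistent if and only if $p/n\gg\varepsilon^2$.

**Remark 9.** Let $s>m/4$ and $h=p^{-1/(2\beta+m)}$, with the corresponding $\varepsilon$ satisfying Assumption 1. Theorem 6 then gives the rate $p^{-2\beta/(2\beta+m)}$ whenever $\langle f,(1+L_n)^\beta f\rangle_n$ stays bounded. We verify this boundedness only for $\beta\le1$. Larger $\beta$ requires further hypotheses; see Green et al. (2023).

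## Appendix A. Estimates on the Graph

All statements in the appendices hold almost surely for all sufficiently large $n$. Write $\mathcal E(u)=\langle u,L_nu\rangle_n$ and $P_t=e^{-tL_n}$.

**Lemma 10** (Geometry). *We have $D_i\asymp\varepsilon^{-2}$ uniformly in $i$, $\lambda_2^n\ge c$, and $\lambda_k^n\lesssim k^{2/m}$ for all $k$. For $\varepsilon\le r\le1$,*
$$\|u\|_n^2\le Cr^2\mathcal E(u)+Cr^{-m}\|u\|_{1,n}^2. \tag{7}$$
*For each fixed $j$, $(\varepsilon^2D_j)^s\to\omega_j$.*

**Proof.** Cover $\mathcal M$ by finitely many bi-Lipschitz images of $[0,1]^m$. Divide each cube into congruent cells of side $\asymp\varepsilon$, small enough that points in the images of equal or adjacent cells are within $\varepsilon/2$ of each other. By Chernoff's bound and the Borel–Cantelli lemma, each cell contains $\asymp n\varepsilon^m$ inputs. A ball of radius $\varepsilon$ meets boundedly many cells, so $D_i\asymp\varepsilon^{-2}$. The same concentration argument at $x_j$, which almost surely is not a boundary point, gives $\varepsilon^2D_j\to2\alpha_0\rho(x_j)/\alpha_2$.

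Fix one chart, and let $\bar u_Q$ be the average of $u$ over the inputs in the cell $Q$. Keeping only the edges between equal or adjacent cells gives
$$\frac1n\sum_Q\sum_{i\in Q}(u(i)-\bar u_Q)^2\lesssim\varepsilon^2\mathcal E(u),\qquad \varepsilon^{m-2}\sum_{Q\sim Q'}(\bar u_Q-\bar u_{Q'})^2\lesssim\mathcal E(u).$$
Group the cells into boxes with $\asymp\ell$ cells per side, where $\ell=r/\varepsilon$. On each box, the Poincaré inequality for a grid yields
$$\sum_Q\bar u_Q^2\lesssim \ell^2\sum_{Q\sim Q'}(\bar u_Q-\bar u_{Q'})^2+\ell^{-m}\Big(\sum_Q|\bar u_Q|\Big)^2 .$$
Multiply by $\varepsilon^m$ and sum over boxes and charts. Since $\varepsilon^m\sum_Q|\bar u_Q|\lesssim\|u\|_{1,n}$, we obtain (7).

The bound on $\lambda_2^n$ follows from Proposition 1. To bound $\lambda_k^n$, choose $k$ points of $\mathcal M$ at mutual distance at least $4r$, where $r\asymp k^{-1/m}$. If $r\ge C\varepsilon$, the unit tent functions of radius $r$ at these points have squared norm $\gtrsim r^m$ and energy $\lesssim r^{m-2}$. No edge joins their supports, so the min–max principle gives $\lambda_k^n\lesssim r^{-2}$. If $r<C\varepsilon$, use $\lambda_k^n\le2\max_iD_i$. ∎

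**Lemma 11** (Heat kernel). *Define $R_t$ by*
$$P_t(i,j)=ne^{-tD_i}\mathbf 1_{i=j}+1+R_t(i,j).$$
*Then $|R_t(i,j)|\lesssim\varphi(t):=(t+\varepsilon^2)^{-m/2}e^{-ct}$ for all $t>0$ and all $i,j$.*

**Proof.** Let $J_i(j)=nW_{ij}/D_i$ be the density of one jump from $i$. Then $\|J_i\|_{1,n}=1$ and $0\le J_i\lesssim\varepsilon^{-m}$.

The function $z(t)=\|P_tJ_i\|_n^2$ satisfies $z'=-2\mathcal E(P_tJ_i)$ and $z(t)\le z(0)\lesssim\varepsilon^{-m}$. Apply (7) with $r$ determined by $Cr^{-m}=z/2$, enlarging $C$ so that $r\ge\varepsilon$. This gives $z'\le-cz^{1+2/m}$ as long as $z\ge2C$. Hence $z(t)\lesssim1+(t+\varepsilon^2)^{-m/2}$. Using the spectral gap for $t\ge1$ and the Cauchy–Schwarz inequality, we find that
$$A_t(i,j):=\langle J_i-1,P_t(J_j-1)\rangle_n\qquad\text{satisfies}\qquad|A_t(i,j)|\lesssim\varphi(t). \tag{8}$$

Let $T_1,T_2$ be independent exponential variables with rates $D_i,D_j$, and put $T=T_1+T_2$. Conditioning the random walk on its first jump gives
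$$P_tu(i)=e^{-tD_i}u(i)+\mathbb E\big[\langle J_i,P_{t-T_1}u\rangle_n;\ T_1\le t\big].$$
Take $u=n\mathbf 1_{\{j\}}-1$. By symmetry, the inner product equals $P_{t-T_1}(J_i-1)(j)$. Applying the same formula at $j$ yields
$$R_t(i,j)=\mathbb E\big[A_{t-T}(i,j);\,T\le t\big]+(J_i(j)-1)\,\mathbb P(T_1\le t<T)-\mathbb P(T_1>t). \tag{9}$$
Since $\varphi(0)=\varepsilon^{-m}$ and $D_i,D_j\gtrsim\varepsilon^{-2}$,
$$|R_t(i,j)|\lesssim\mathbb E\,\varphi\big((t-T)_+\big)\le\varphi(t)\,\mathbb E\big[(1+T/\varepsilon^2)^{m/2}e^{cT}\big]\lesssim\varphi(t).\qquad∎$$

We record two consequences. First, $P_t-e^{-tD}$ is substochastic, and its kernel is at most $Ct^{-m/2}$ for $t\le1$. By Hölder's inequality,
$$\|P_tu\|_\infty\le e^{-t\min_iD_i}\|u\|_\infty+Ct^{-m/(2q)}\|u\|_{q,n},\qquad 0<t\le1,\quad q\ge1. \tag{10}$$
Second, integrating the heat kernel in time gives
$$G_n(i,j)=\frac{n\mathbf 1_{i=j}}{(\tau+D_i)^s}+\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{-\tau t}R_t(i,j)\,dt. \tag{11}$$
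The integral $\int_0^\infty t^{s-1}\varphi(t)\,dt$ is $O(1)$ if $s>m/2$, $O(\log(1/\varepsilon))$ if $s=m/2$, and $O(\varepsilon^{2s-m})$ if $s<m/2$. In the last two cases it is $o(\kappa)$, by Assumption 1.

In particular, $G_n(i,i)\lesssim1+\kappa$. The constant mode cancels in $U(i)-U(j)$, so
$$\mathbb E\big(U(i)-U(j)\big)^2\lesssim1+\kappa,\qquad\nu(i\mid S)\lesssim1+\kappa\quad\text{for }S\neq\emptyset. \tag{12}$$

Let $\Pi_r$ be the projection onto the eigenvectors with $\lambda_k^n\le r^{-2}$. Set $r_*=(2/\min_iD_i)^{1/2}\asymp\varepsilon$.

**Lemma 12** (Low and high modes). *For $r_*\le r\le1$ and all $i$,*
$$\Pi_r(i,i)\lesssim r^{-m},\qquad\big((I-\Pi_r)K\big)(i,i)\lesssim\kappa+r^{2s-m}.$$
*In particular, $\operatorname{rank}\Pi_r\lesssim r^{-m}$.*

**Proof.** Let $M$ be the largest ratio $\|u\|_\infty/\|u\|_n$ on the range of $\Pi_r$, so that $M^2=\max_i\Pi_r(i,i)$. Every $u$ in this range equals $P_{r^2}u'$ for some $u'$ in the same range with $\|u'\|_n\le e\|u\|_n$. By (10) with $q=2$, we have $M\le e\,(e^{-2}M+Cr^{-m/2})$. This proves the first bound.

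For $\lambda\ge r^{-2}$ we have $(\tau+\lambda)^{-s}\lesssim\int_0^{r^2}t^{s-1}e^{-t\lambda}dt$. The second quantity is therefore at most
$$C\int_0^{r^2}t^{s-1}\big(ne^{-tD_i}+\varphi(t)\big)\,dt .$$
The first summand contributes $O(\kappa)$. The second contributes $O(r^{2s-m})$ if $s>m/2$, and $o(\kappa)$ otherwise. ∎

## Appendix B. Proofs of Theorems 2 and 3

**Step 1: The heat flow moves Lipschitz functions slowly.** We claim that for every $1$-Lipschitz function $g$,
$$\delta(t):=\|P_tg-g\|_\infty\lesssim t^{1/4},\qquad\varepsilon^2\le t\le1. \tag{13}$$
Let $|\theta|\le1/\varepsilon$. The symmetric part of $e^{-\theta g}L_ne^{\theta g}$ is $L_n$ minus the matrix with entries $W_{ij}\big(\cosh(\theta(g(x_i)-g(x_j)))-1\big)$. This matrix is symmetric and nonnegative, with row sums at most $C\theta^2$. Hence $\|e^{-\theta g}P_te^{\theta g}\|\le e^{C\theta^2t}$. By Jensen's inequality,
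$$\big\langle 1,e^{\theta(P_tg-g)}\big\rangle_n\le\langle e^{-\theta g},P_te^{\theta g}\rangle_n\le e^{C\theta^2t}.$$
Taking $\theta=\pm t^{-1/2}$ shows that $\|P_tg-g\|_{2m,n}\lesssim t^{1/2}$.

Now write $P_{2t}g-g=(P_tg-g)+P_t(P_tg-g)$ and use (10) with $q=2m$:
$$\delta(2t)\le\big(1+e^{-ct/\varepsilon^2}\big)\delta(t)+Ct^{1/4}.$$
For $t\le2\varepsilon^2$ we have $\delta(t)\le t\|L_ng\|_\infty\lesssim\varepsilon$. Since $\prod_{l\ge0}(1+e^{-c2^l})<\infty$, dyadic iteration proves (13).

**Step 2: Eigenvectors converge uniformly.** Work along a subsequence as in Proposition 1, and fix $k$. By Lemma 12, $\|\psi_k^n\|_\infty\le C_k$. For fixed $t\in(0,1]$,
$$e^{-t\lambda_k^n}\psi_k^n-\psi_k=P_t(\psi_k^n-\psi_k)+(P_t\psi_k-\psi_k).$$
The first term on the right tends to zero uniformly, by (10). Thus, for every Lipschitz $g$,
$$\limsup_n\|\psi_k^n-\psi_k\|_\infty\le C_kt+2\|\psi_k-g\|_\infty+C\operatorname{Lip}(g)\,t^{1/4}.$$
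Let $t\to0$, and then let $g$ approach $\psi_k$ uniformly. It follows that $\|\psi_k^n-\psi_k\|_\infty\to0$.

**Step 3: Proof of Theorem 2.** Since $\langle J_i,\psi_k^n\rangle_n=(1-\lambda_k^n/D_i)\psi_k^n(i)$,
$$A_t(i,j)=\sum_{k\ge2}e^{-t\lambda_k^n}\Big(1-\frac{\lambda_k^n}{D_i}\Big)\Big(1-\frac{\lambda_k^n}{D_j}\Big)\psi_k^n(i)\psi_k^n(j).$$
Each term converges uniformly by Step 2. By (8) and the Cauchy–Schwarz inequality, the terms with $k>N$ contribute at most $Ce^{-t\lambda^n_N/2}\varphi(t/2)$.

The inputs are dense in $\mathcal M$, so these bounds pass to finite sums of continuum modes. Hence
$$H_t(x,x')=\sum_{k\ge2}e^{-t\lambda_k}\psi_k(x)\psi_k(x')$$
converges uniformly and satisfies $|H_t|\lesssim t^{-m/2}e^{-ct}$. Moreover, $\max_{i,j}|A_t(i,j)-H_t(x_i,x_j)|\to0$, locally uniformly in $t>0$. The kernel $H_t$ does not depend on the eigenbasis, so this holds along the full sequence.

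In (9), $T\to0$ in probability and $\varepsilon^{-m}\mathbb P(T>t/2)\to0$, uniformly in $i,j$. Therefore
$$\max_{i,j}|R_t(i,j)-H_t(x_i,x_j)|\to0\qquad\text{for each }t>0. \tag{14}$$
For $s>m/2$, the function $t^{s-1-m/2}e^{-ct}$ is integrable. So $G=\Gamma(s)^{-1}\int_0^\infty t^{s-1}e^{-\tau t}H_t\,dt$ is continuous, and Theorem 2 follows from (11) by dominated convergence. ∎

**Step 4: The matrix $\mathbf G=(G(x_i,x_j))_{i,j\le p}$ is positive definite.** Suppose that $a^\top\mathbf Ga=0$. Then $\sum_ja_j\psi_k(x_j)=0$ for all $k\ge2$, so $\sum_ja_jH_t(x_j,\cdot)=0$. By (13) and (14), every Lipschitz $g$ satisfies
$$\int\big(1+H_t(x_j,\cdot)\big)g\,d\mu\to g(x_j)\qquad\text{as }t\to0.$$
Hence $\sum_ja_jg(x_j)=(\sum_ja_j)\int g\,d\mu$ for all such $g$. The $x_j$ are distinct and $\mu$ has no atoms, so $a=0$.

**Step 5: Proof of Theorem 3.** Put $\Omega=\operatorname{diag}(\omega_j)$ and $S=[p]$.

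Suppose first that $\kappa\to\bar\kappa\in[0,\infty)$, which forces $s>m/2$. By Theorem 2 and Lemma 10, $(G_n)_{SS}\to\mathbf G+\bar\kappa\Omega^{-1}$. This limit is positive definite, so the solution of (5) converges to the solution of
$$(\mathbf G+\bar\kappa\Omega^{-1})a+b\mathbf 1=y,\qquad\mathbf 1^\top a=\tau^sb. \tag{15}$$
These are the optimality conditions for $u^{\bar\kappa}=b+\sum_ja_jG(\cdot,x_j)$. At unlabeled vertices, (5) involves only off-diagonal values of $G_n$, so Theorem 2 gives uniform convergence there. If $\bar\kappa=0$, the two functions also agree at the labeled vertices. This proves parts 1 and 2.

Suppose next that $\kappa\to\infty$. The integral in (11) is then $o(\kappa)$ uniformly, for every $s>0$. So $\Omega_n:=\kappa\,((G_n)_{SS})^{-1}\to\Omega$. Solving (5) gives
$$b_n=\frac{\mathbf 1^\top\Omega_ny}{\kappa\tau^s+\mathbf 1^\top\Omega_n\mathbf 1}\to\bar y,\qquad\kappa a=\Omega_n(y-b_n\mathbf 1)\to\Omega(y-\bar y\mathbf 1).$$
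The off-diagonal values of $G_n$ are $o(\kappa)$, and they converge uniformly to those of $G$ when $s>m/2$. This proves part 3.

These arguments also apply along subsequences. If $\kappa\not\to0$, pass to a subsequence with $\kappa\to\bar\kappa\in(0,\infty]$. A continuous uniform limit must equal the limit in part 2 or part 3, because the unlabeled inputs are dense. It must also take the value $y_j$ at $x_j$. In part 3 this forces $y$ to be constant. In part 2 it forces $a=0$ in (15), and again $y$ is constant. ∎

## Appendix C. Proof of Theorem 6

We condition on the inputs. Given $S$, let $X$ be uniform on $[n]\setminus S$. Then
$$\mathcal R_n=\mathsf B+\sigma^2\mathsf V,\qquad\mathsf B=\mathbb E\big(I_Sf(X)-f(X)\big)^2,\qquad\mathsf V=\mathbb E|w(X)|^2.$$
We bound both terms by comparing the optimal predictor of $U$ with an explicit one.

**Lemma 13** (Recovery of low modes). *There is a constant $C_1$ with the following property. Let $r_*\le r\le1$ and $q\ge C_1r^{-m}$. Let $Z_1,\dots,Z_q$ be independent uniform vertices, independent of $U$. There is a vector $v$, linear in $(U(Z_j))_{j\le q}$ with coefficients determined by the $Z_j$, such that for every $i$,*
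$$\mathbb E\big(v(i)-\Pi_rU(i)\big)^2\lesssim\frac{\kappa+r^{2s-m}}{qr^m},\qquad\mathbb E\big(v(i)-U(i)\big)^2\lesssim\kappa+r^{2s-m}.$$

**Proof.** Put $r_l=2^lr$ for $0\le l\le N$, where $r_N\in(1/2,1]$. Reserve one sample $Z_*$. From the others, form disjoint batches of sizes $q_l=\lfloor2^{-lm}q/4\rfloor\ge2^{-lm}q/8$. Start with the constant vector $v_{N+1}=U(Z_*)$, and define for $l=N,\dots,0$
$$v_l=v_{l+1}+\frac1{q_l}\sum_{Z\text{ in batch }l}\Pi_{r_l}(\cdot,Z)\,(U-v_{l+1})(Z).$$
The vector $v_{l+1}$ lies in the range of $\Pi_{r_l}$. So, given $U$ and the earlier samples, $v_l$ has mean $\Pi_{r_l}U$.

Let $g_l=\max_i\mathbb E(U-v_l)(i)^2$. Since $n^{-1}\sum_j\Pi_{r_l}(i,j)^2=\Pi_{r_l}(i,i)$, Lemma 12 gives
$$\mathbb E(v_l-\Pi_{r_l}U)(i)^2\le\frac{\Pi_{r_l}(i,i)}{q_l}\,g_{l+1}\le\vartheta\,g_{l+1},\qquad\vartheta=\frac C{qr^m}. \tag{16}$$
Write $\kappa_r=\kappa+r^{2s-m}$. Lemma 12 and (12) imply
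$$g_l\le C4^{sl}\kappa_r+2\vartheta g_{l+1},\qquad g_{N+1}\le C4^{sN}\kappa_r.$$
Choose $C_1$ so that $2\vartheta4^s\le1/2$. Backward induction then gives $g_l\lesssim4^{sl}\kappa_r$. Take $v=v_0$ and use (16) with $l=0$. ∎

Suppose that $s>m/2$ and $q\ge C_1$. Take $r=\max\{r_*,(C_1/q)^{1/m}\}$ in the lemma. Since $r_*^{2s-m}\lesssim\kappa$,
$$\mathbb E\,\nu\big(i\mid\{Z_1,\dots,Z_q\}\big)\lesssim\kappa+q^{1-2s/m}\qquad\text{for every }i. \tag{17}$$
We may generate $S$ by drawing $Z_1,\dots,Z_p$ and completing their set uniformly to a $p$-set. Thus Lemma 13 and (17), with $q=p$, also bound the errors of optimal prediction from $U_S$.

**Step 1: The conditional variance.** Let $\alpha=4s/m+1$. We claim that
$$\mathbb P\big(\nu(X\mid S)>C\Lambda\kappa\big)\le p^{-\alpha}. \tag{18}$$
If $s\le m/2$, then $\kappa\ge1$ and the event is empty by (12).

Let $s>m/2$. Given $X$, draw $p$ independent uniform vertices, delete $X$ if it occurs, and complete the remaining set uniformly to a $p$-subset of $[n]\setminus\{X\}$. This generates $S$. From the draws, form $N=\lceil\alpha\log_2p\rceil$ batches of size $q=\lfloor p/N\rfloor$.

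A batch contains $X$ with probability at most $q/n\le1/4$. By (17) and Markov's inequality, its conditional variance at $X$ exceeds $C(\kappa+q^{1-2s/m})$ with probability at most $1/4$. The batches are independent. So, except with probability $2^{-N}$, some batch lies in $S$ and satisfies this variance bound. Conditioning on more vertices decreases the variance, and
$$q^{1-2s/m}\lesssim p^{1-2s/m}(\log p)^{2s/m}\le\Lambda\kappa.$$
This proves (18).

**Step 2: The bias.** Let $S'=S\cup\{X\}$ and $a=K_{S'S'}^{-1}f_{S'}$. Block inversion gives the leave-one-out identity
$$f(X)-I_Sf(X)=\nu(X\mid S)\,a_X. \tag{19}$$
By (6) and the minimum norm property, every $g\in\mathbb R^n$ satisfies
$$\kappa_0|a|^2\le f_{S'}^\top K_{S'S'}^{-1}f_{S'}\le2\|g\|_K^2+\frac2{\kappa_0}|(f-g)_{S'}|^2 .$$
Given $S'$, the vertex $X$ is uniform on $S'$. Since $\kappa/p=h^{2s}$, it follows that
$$\kappa^2\,\mathbb Ea_X^2\lesssim h^{2s}\|g\|_K^2+\|f-g\|_n^2 .$$
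For $g=\Pi_hf$, the right side is at most $Ch^{2\beta}\langle f,(1+L_n)^\beta f\rangle_n$. Outside the event in (18), the identity (19) therefore contributes the first term of Theorem 6.

That event can occur only when $s>m/2$. On it, use (12), the bound $|a|^2\le(p+1)\|f\|_\infty^2/\kappa_0^2$, and $\kappa\ge p^{1-2s/m}$. The square of (19) is then at most $Cp^{4s/m}\|f\|_\infty^2$. Altogether,
$$\mathsf B\lesssim\Lambda^2h^{2\beta}\langle f,(1+L_n)^\beta f\rangle_n+\|f\|_\infty^2/p .$$

**Step 3: The variance from low modes.** Let $r=\max\{h,r_*\}$ and $\Pi=\Pi_r$. Since $h\ge\varepsilon$, we have $r\asymp h$. For $i\notin S$, the vectors $K(S,i)$ and $K'(S,i)$ coincide. Thus $w(i)=w^{\rm lo}(i)+w^{\rm hi}(i)$, where we define, for all $i\in[n]$,
$$w^{\rm lo}(i)=K_{SS}^{-1}(\Pi K')(S,i),\qquad w^{\rm hi}(i)=K_{SS}^{-1}\big((I-\Pi)K'\big)(S,i).$$
The best linear predictor of $\Pi U'(i)$ from $U_S$ is $w^{\rm lo}(i)\cdot U_S$. Because $\zeta$ is independent of $U'$, its mean squared error is at least $\kappa_0|w^{\rm lo}(i)|^2$. Comparison with the predictor of Lemma 13 gives
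$$\kappa_0\,\mathbb E|w^{\rm lo}(i)|^2\le2\,\mathbb E\big(v(i)-\Pi U(i)\big)^2+\frac{2\kappa_0\Pi(i,i)}n\lesssim\frac{\kappa+h^{2s-m}}{ph^m}.$$
Here $h^{2s-m}=\kappa/(ph^m)\le\kappa$. Summing over $i$ and dividing by $n-p\ge n/2$ yields
$$\mathbb E|w^{\rm lo}(X)|^2\lesssim\frac1{ph^m}.$$

**Step 4: The variance from high modes.** Put $B=(I-\Pi)K'$. By (6),
$$\mathbb E|w^{\rm hi}(X)|^2\le\frac p{\kappa_0^2}\cdot\frac1{n(n-1)}\sum_{i\ne j}B(i,j)^2\lesssim\frac p{\kappa^2}\sum_{i\ne j}B_{ij}^2. \tag{20}$$
Only off-diagonal entries occur, so it suffices to approximate $B$ by a diagonal matrix in the Frobenius norm. Let
$$F(\lambda)=\big(\tau+\max\{\lambda,r_*^{-2}\}\big)^{-s}-\kappa_0/n,$$
so that $\operatorname{Lip}(F)\lesssim\varepsilon^{2s+2}$.

If $\psi$ is an eigenvector of $L_n$ with eigenvalue $\lambda$, the $i$-th entry of $(F(L_n)-F(D))\psi$ is $(F(\lambda)-F(D_i))\psi(i)$. The $i$-th entry of $(L_n-D)\psi$ is $(\lambda-D_i)\psi(i)$. Summing squares over an eigenbasis gives
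$$\|F(L_n)-F(D)\|_{\rm F}^2\le\operatorname{Lip}(F)^2\|W\|_{\rm F}^2\lesssim\varepsilon^{4s+4}\,\varepsilon^{-m-4}=\varepsilon^{4s-m}.$$

The matrix $B-F(L_n)$ vanishes on modes with $\lambda>r_*^{-2}$. On the other modes, its eigenvalues are $O(\max\{\lambda,r^{-2}\}^{-s})$. Let $\mathcal T$ be the set of scales $2^{-l}r$, $l\ge0$, that are at least $r_*$. Counting eigenvalues in dyadic ranges by Lemma 12 gives $\|B-F(L_n)\|_{\rm F}^2\lesssim\sum_{t\in\mathcal T}t^{4s-m}$. The smallest scale in $\mathcal T$ is comparable to $\varepsilon$. Hence (20) becomes
$$\mathbb E|w^{\rm hi}(X)|^2\lesssim\frac p{\kappa^2}\sum_{t\in\mathcal T}t^{4s-m}.$$

If $s>m/4$, the sum is $O(h^{4s-m})$, and the bound is $O(1/(ph^m))$. If $s\le m/4$, there are $O(\log(n/p))$ terms, each $O(\varepsilon^{4s-m})$, and the bound is $O(\chi)$. Together with Steps 2 and 3, this proves the theorem. ∎

## Appendix D. Proofs of Theorem 5 and Corollary 7

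For Lipschitz $f$, Lemma 10 gives $\mathcal E(f)\lesssim\operatorname{Lip}(f)^2$. With $\beta=\min\{1,s\}$, it follows that
$$\langle f,(1+L_n)^\beta f\rangle_n\lesssim\|f\|_\infty^2+\operatorname{Lip}(f)^2. \tag{21}$$

**Step 1: The conditions are sufficient.** Suppose that $h\to0$ and $ph^m\to\infty$. We have $\chi\le1/(n\varepsilon^m)\to0$. When $ph^m\ge\log p$, we have $\Lambda\le2$. Otherwise $h\le(\log p/p)^{1/m}$ and $\Lambda\lesssim(\log p)^{2s/m}$. In both cases $\Lambda^2h^{2\beta}\to0$. Theorem 6 and (21) give $\mathcal R_n\to0$.

**Step 2: The condition $h\to0$ is necessary.** Suppose that $\mathsf B\to0$ while $h$ stays bounded away from zero along a subsequence. By (6), $\nu(X\mid S)\ge\kappa_0$. So (19) gives $\mathbb E|a_X|\le\mathsf B^{1/2}/\kappa_0$. Adding a constraint increases the minimum norm, and therefore
$$\mathbb E\|I_Sf\|_K^2\le\mathbb E\sum_{j\in S'}a_jf(x_j)\le(p+1)\|f\|_\infty\,\mathbb E|a_X|\lesssim h^{-2s}\|f\|_\infty\mathsf B^{1/2}\to0 .$$
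Since $\lambda_2^n\ge c$, the mean squared distance from $I_Sf$ to the constants tends to zero. Combined with $\mathsf B\to0$, this implies
$$\mathbb E\min_{b\in\mathbb R}\frac1n\sum_{i\notin S}(f(x_i)-b)^2\to0 .$$
However, this expectation equals $(n-p-1)/(n-1)$ times the empirical variance of $f$. Its lower limit is at least $\operatorname{Var}_\mu(f)/2>0$, a contradiction.

**Step 3: The condition $ph^m\to\infty$ is necessary.** Suppose that $ph^m$ is bounded along a subsequence. Constants in this step may depend on the bound. By Remark 8, $s>m/2$. Moreover, $\kappa\lesssim p^{1-2s/m}$.

Let $c_k$ be the eigenvalue of $K$ on $\psi_k^n$. By Lemma 10, $c_k\gtrsim k^{-2s/m}$. Expanding $U$ in the eigenbasis and using (17),
$$\sum_kc_k\,\mathbb E\|\psi_k^n-I_S\psi_k^n\|_n^2=\frac1n\sum_i\mathbb E\,\nu(i\mid S)\lesssim p^{1-2s/m}.$$
Take $N=\lfloor c'p\rfloor$ with $c'>0$ small. Since $2s/m>1$,
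$$\sum_{k\le N}\mathbb E\|\psi_k^n-I_S\psi_k^n\|_n^2\le CN(N/p)^{2s/m-1}\le N/16 .$$
The Cauchy–Schwarz inequality then gives
$$\mathbb E\,\frac1n\sum_{i\notin S}\sum_{k\le N}\psi_k^n(i)\,I_S\psi_k^n(i)\ge\frac{n-p}nN-\frac N4\ge\frac N4 .$$

Let $\Pi$ now be the projection onto the first $N$ eigenvectors. The left side equals
$$\mathbb E\,\frac1n\sum_{i\notin S}\sum_{j\in S}w_j(i)\,\Pi(i,j)\le\mathsf V^{1/2}\Big(\mathbb E\sum_{j\in S}\Pi(j,j)\Big)^{1/2}=(\mathsf V\,pN)^{1/2}.$$
Hence $\mathsf V\ge N/(16p)$, which is bounded away from zero. Since $\sigma>0$, the risk does not tend to zero. This completes the proof of Theorem 5. ∎

**Proof of Corollary 7.** The stated choice gives $h=p^{-1/(m+2)}$ and $\varepsilon\to0$. Also,
$$n\varepsilon^m=p^{2/(m+2)}(n/p)^{1-m/(2s)}\ge n^{c},$$
so Assumption 1 holds. Since $s>m/2\ge1$, we have $\chi=0$ and may take $\beta=1$. Finally, $\Lambda\le2$ for large $n$, and $h^2=1/(ph^m)=p^{-2/(m+2)}$. The claim follows from Theorem 6 and (21). ∎
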